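\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{block}[1]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\title{\LARGE\bf A Short Proof of Perfect Recovery in Blind Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Blind Compressed Sensing (BCS), signals that are $k$-sparse in an unknown $d\times m$ dictionary must be recovered from $p$ linear measurements each. Aghagolzadeh and Radha gave a perfect recovery theorem for independent Gaussian measurements, and a second one, with far fewer samples, for a hybrid scheme. Their arguments rely on a uniqueness theorem for low-rank matrices and on a combinatorial uniqueness lemma for dictionaries. We prove both theorems by one elementary argument that uses neither result. Its main step is that a $k$-dimensional subspace which is not spanned by $k$ atoms is consistent with at most $k(d-k)/(p-k)$ samples. The argument also lowers the requirement $p>2k$ to $p>k$, removes a factor $\binom mk$ from the Gaussian sample bound, and shows that the fixed part of the hybrid measurements is not needed for uniqueness.
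\end{abstract}

\section{Introduction}

A signal $y\in\R^d$ has a \textit{sparse representation} in a dictionary $A\in\R^{d\times m}$, $m\ge d$, if it is a combination of $k$ columns, or \textit{atoms}, of $A$. Such signals fill a union of $\binom mk$ subspaces. In \textit{dictionary learning} this union is unknown and has to be inferred from a data matrix $Y=AX$ whose coefficient matrix $X$ has $k$-sparse columns. If every $2k$ atoms are linearly independent, then $k+1$ random signals from each subspace suffice \cite{AEB,HS}.

\textit{Blind Compressed Sensing} (BCS) \cite{GE} hides the signals as well. Only $p$ linear measurements of each column of $Y$ are available, and the aim is to recover $Y$. Aghagolzadeh and Radha \cite{AR} gave finite sample bounds for this problem with overcomplete dictionaries of no prescribed structure. The purpose of this paper is to give a short, self-contained proof of their recovery theorems.

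\begin{block}{Summary of Contributions}
We bound the number of samples that a single wrong subspace can explain. If every true subspace holds more samples than this bound, a competing dictionary cannot afford to omit any true subspace, because it has only $\binom mk$ subspaces with which to explain all the data. Recovery of $Y$ follows at once. There is no need to cluster the samples by rank tests or to identify the dictionary first. The resulting theorem contains the Gaussian, hybrid and partial recovery theorems \cite[Theorems III.1--III.3]{AR}, each under weaker hypotheses.
\end{block}

\subsection{Prior Art on BCS}

Gleichman and Eldar \cite{GE} used one sampling matrix for all signals, in which case the dictionary has to be constrained. Silva et al.\ \cite{Silva} let the sampling matrix vary, under a one-block sparsity model. Tachella, Chen and Davies \cite{TCD} treat general low-dimensional models. They assume that the image of the whole signal set under each operator is known, and they do not bound the number of samples.

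We know of no proof of the theorems of \cite{AR} other than the original one, which has four stages. First, samples with a common support are grouped, by the pigeon-hole principle or by rank tests. Second, each group is recovered using the low-rank uniqueness theorem of Eldar, Needell and Plan \cite{ENP}. Third, the dictionary is identified using the main lemma of Hillar and Sommer \cite{HS}. Fourth, the coefficients are recovered. The second stage needs repair. It rests on the claim that the measurement operator annihilates no non-zero matrix of rank at most $2k$. For $p<d$, however, the operator annihilates a matrix whose only non-zero column lies in the kernel of that column's sampling matrix. Our proof does not use this claim.

The closest ideas to ours come from subspace clustering with missing data. The notion of a subspace \textit{fitting} a sample, and the principle that a subspace fitting enough samples must be a true one, are taken from Pimentel-Alarc\'on, Balzano and Nowak \cite{PBN14} and Pimentel-Alarc\'on and Nowak \cite{PN}. Our threshold is the degrees-of-freedom count familiar from matrix completion \cite{PBN}. Those works concern observed coordinates and generic subspaces, whereas here the subspaces share atoms and $A$ is any matrix satisfying the spark condition. Discarding bad measurements by counting parameters is a classical method; see \cite{Sontag}, and see \cite{ASS} for a recent version that, like ours, solves for some of the random coordinates. Our final count over supports adapts the one in \cite[proof of Theorem 2]{HS}, which also appears in \cite{AR}.

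Section~\ref{sec:problem} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} contains the whole proof of the recovery theorems. Section~\ref{sec:det} shows that, for the Gaussian bound of \cite{AR} alone, linear dependence can replace the parameter count. Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $\mathcal S$ for the family of $k$-element subsets of $[m]$, and $N=|\mathcal S|=\binom mk$. The $j$th column of a matrix $Y$ is $y_j$. The submatrix with columns indexed by $I$ is $Y_I$, and its column space is $\spn Y_I$. The \textit{spark condition} on $A$ says that every $2k$ of its columns are linearly independent, where $2k\le d$.

\section{BCS Problem Definition}
\label{sec:problem}

The model is that of \cite{AR}. Throughout, $1\le k<p\le d\le m$.

\begin{block}{Linear measurement}
Sample $j\in[n]$ consists of a matrix $\Phi_j\in\R^{p\times d}$ and the vector $z_j=\Phi_jy_j$. For \textit{Gaussian measurements}, all entries of $\Phi_1,\dots,\Phi_n$ are i.i.d.\ $\mathcal N(0,1/d)$ and independent of $Y$.
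\end{block}

\begin{block}{Sparse coding model}
Let $Y=AX$, where $A\in\R^{d\times m}$ is fixed and satisfies the spark condition. Column $x_j$ has support $S_j\in\mathcal S$. The non-zero entries of $X$ are independent and have densities; in \cite{AR} they are uniform on an interval. Unless stated otherwise we condition on the supports, and we put $J(S)=\{j:S_j=S\}$.
\end{block}

\begin{block}{True and false subspaces}
By the spark condition, the $N$ subspaces $U_S=\spn A_S$ are distinct and $k$-dimensional. We call them \textit{true}, and we call every other $k$-dimensional subspace of $\R^d$ \textit{false}. A subspace $W$ \textit{fits} sample $j$ if $\Phi_jw=z_j$ for some $w\in W$. Note that the $y_j$ are independent and that $y_j$ has a density on $U_{S_j}$.
\end{block}

\begin{block}{BCS problem definition}
A \textit{solution} is a pair $A'\in\R^{d\times m}$, $X'\in\R^{m\times n}$ such that each $x'_j$ has at most $k$ non-zero entries and $\Phi_jA'x'_j=z_j$. We say that $Y$ is \textit{perfectly recovered} if every solution satisfies $A'X'=Y$.
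\end{block}

Solutions may depend on the samples in any way. Unlike \cite{AR}, we do not require $A'$ to satisfy the spark condition.

\section{Main Results}
\label{sec:main}

Our threshold and the quantity that appears in the bounds of \cite{AR} are, respectively,
\[
\tau(p)=\frac{k(d-k)}{p-k}
\qquad\text{and}\qquad
\gamma(p)=\frac{2k(d-2k)+1}{p-2k}.
\]

\begin{theorem}
\label{thm:main}
Take $p>k$ Gaussian measurements per signal and let $\tau=\tau(p)$. With probability one, the following hold.
\begin{itemize}
\item[(a)] The samples determine $J(S)$ and $Y_{J(S)}$ for every group $J(S)$ of size greater than $\tau$.
\item[(b)] If $|J(S)|>\tau$ for every $S\in\mathcal S$, then $Y$ is perfectly recovered.
\end{itemize}
\end{theorem}

For $p=d$ the hypothesis of (b) asks for $k+1$ signals per support, as in dictionary learning \cite{AEB,HS}. The first theorem of \cite{AR} is a special case of (b).

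\begin{corollary}[{\cite[Theorem III.1]{AR}}]
\label{cor:gauss}
Let $p>2k$, and let $|J(S)|=\ell\ge\gamma(p)\binom mk$ for every $S$. Then, with probability one, $Y$ is perfectly recovered from Gaussian measurements.
\end{corollary}

The proof shows that $\ell\ge\gamma(p)/2$ is already enough. The next corollary is not needed for the recovery theorems and is proved in the Appendix.

\begin{corollary}
\label{cor:extra}
(a) Under the hypothesis of Theorem~\ref{thm:main}(b), with probability one every solution has $A'=APD$ and $PDX'=X$ for a permutation matrix $P$ and an invertible diagonal matrix $D$.

(b) Let the supports be independent and uniform on $\mathcal S$, and let $0<\beta\le1$. If $n\ge2N(\tau(p)+\ln(N/\beta))$, then $Y$ is perfectly recovered from Gaussian measurements with probability at least $1-\beta$. This covers the range $p>2k$, $n\ge\gamma(p)N^2/\beta$ of \cite[Corollary III.1]{AR}.
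\end{corollary}

\subsection{BCS with hybrid measurements}

In the \textit{hybrid Gaussian} scheme, $\Phi_j$ consists of a Gaussian block $F\in\R^{p_f\times d}$ shared by all samples and an independent Gaussian block $V_j\in\R^{(p-p_f)\times d}$ drawn anew for each sample. As in the proofs in \cite{AR}, $p_f=k+1$.

\begin{corollary}[{\cite[Theorems III.2 and III.3]{AR}}]
\label{cor:hybrid}
Take $p>3k+1$ hybrid Gaussian measurements per signal, and let
\[
\gamma=\frac{2k(d-2k)+1}{p-3k-1}.
\]
With probability one, the samples determine $Y_{J(S)}$ for every $S$ with $|J(S)|\ge\gamma$. If $|J(S)|=\ell\ge\gamma$ for every $S$, then $Y$ is perfectly recovered with probability one.
\end{corollary}

\section{Proofs}
\label{sec:proofs}

We use three textbook facts, whose proofs are recalled in the Appendix.\footnote{Each exceptional event below is a projection of a set described by finitely many polynomial equations and inequations. It is therefore $\sigma$-compact, and Fubini's theorem justifies conditioning.}
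\begin{enumerate}
\item A random vector with a density on a subspace $U$ almost surely avoids any fixed subspace that does not contain $U$.
\item A Gaussian $p\times d$ matrix is almost surely injective on any fixed subspace of dimension at most $p$.
\item If $a<b$, the image of a smooth map from an open subset of $\R^a$ to $\R^b$ has Lebesgue measure zero.
\end{enumerate}

\begin{lemma}
\label{lem:true}
With probability one, each true subspace $U_S$ fits exactly the samples $j\in J(S)$, and for these $y_j$ is the only $w\in U_S$ with $\Phi_jw=z_j$.
\end{lemma}

\begin{proof}
Fix $S$ and $j$. The space $U_S+\R y_j$ has dimension at most $k+1\le p$ and is independent of $\Phi_j$. By Fact~2, almost surely $w\in U_S$ and $\Phi_jw=\Phi_jy_j$ force $w=y_j$. By Fact~1, almost surely $y_j\in U_S$ if and only if $S=S_j$.
\end{proof}

\begin{lemma}
\label{lem:false}
With probability one, every false subspace fits at most $\tau$ samples.
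\end{lemma}

\begin{proof}
By Fact~1, almost surely no $y_j$ lies in the span of a set of other columns unless that span contains $U_{S_j}$. Fix such a $Y$. A false subspace contains no $U_{S_j}$, so the columns of $Y$ that lie in it are linearly independent.

Suppose that a false $W$ fits more than $\tau$ samples. Split them into the set $I$ of those with $y_j\in W$ and the set $T$ of those with $y_j\notin W$. Put $s=|I|\le k$ and $t=|T|$. From $(s+t)(p-k)>k(d-k)$ and $p\le d$ we get
\begin{equation}
\label{eq:count}
(k-s)(d-k)+tk<tp.
\end{equation}
There are finitely many pairs $(I,T)$. It therefore suffices to fix one and to show that the tuples $(\Phi_j)_{j\in T}\in\R^{tpd}$ admitting such a $W$ form a null set. Fix a matrix $Q$ whose $d-s$ columns complete $Y_I$ to a basis of $\R^d$. Each such tuple can be described as follows.
\begin{itemize}
\item By Gaussian elimination, $W$ has a basis $B=[\,Y_I,\ QG\,]$, where $G\in\R^{(d-s)\times(k-s)}$ and some $k-s$ rows of $G$ form an identity matrix. Record the other $d-k$ rows. This takes $(k-s)(d-k)$ numbers.
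\item For each $j\in T$, record a vector $c_j\in\R^k$ with $\Phi_j(y_j-Bc_j)=0$. This takes $tk$ numbers.
\item For each $j\in T$, the vector $y_j-Bc_j$ has a non-zero coordinate, because $y_j\notin W$. The equation $\Phi_j(y_j-Bc_j)=0$ can be solved for the corresponding column of $\Phi_j$. Record the other $d-1$ columns. This takes $tp(d-1)$ numbers.
\end{itemize}
There are finitely many choices for the identity rows and the non-zero coordinates. For each choice, the tuple is a rational function of the recorded numbers, smooth on the open set where the chosen coordinates are non-zero. By \eqref{eq:count}, fewer than $tp+tp(d-1)=tpd$ numbers were recorded. Fact~3 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume the conclusions of both lemmas.

(a) The $k$-dimensional subspaces that fit more than $\tau$ samples are determined by the samples, and they are exactly the $U_S$ with $|J(S)|>\tau$. For each of them, $J(S)$ is the set of samples it fits, and $y_j$ is its only vector with measurement $z_j$.

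(b) Let $(A',X')$ be a solution. For each $S\in\mathcal S$ choose a $k$-dimensional subspace $W_S\supseteq\spn A'_S$. Each vector $A'x'_j$ lies in a member of this list of $N$ subspaces, and that member fits sample $j$.

Suppose that exactly $r\ge1$ true subspaces are missing from the list. Then at most $r$ members are false, and together they fit at most $r\tau$ samples. But the groups $J(S)$ of the missing subspaces hold more than $r\tau$ samples, and no true member fits any of these. This is a contradiction. So the list consists of the $N$ true subspaces, and Lemma~\ref{lem:true} gives $A'x'_j=y_j$ for every $j$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:gauss} and \ref{cor:hybrid}]
For $2k<q\le d$,
\begin{equation}
\label{eq:compare}
\gamma(q)>2k\Big(1+\frac{d-q}{q-2k}\Big)\ge2k\Big(1+\frac{d-q}{q-k}\Big)=2\tau(q).
\end{equation}
Corollary~\ref{cor:gauss} follows from Theorem~\ref{thm:main}(b) with $q=p$. For Corollary~\ref{cor:hybrid}, discard $F$, which can only enlarge the set of solutions. What remains is $q=p-k-1>2k$ Gaussian measurements per signal. Since $\gamma=\gamma(q)>\tau(q)$, the two assertions follow from parts (a) and (b) of Theorem~\ref{thm:main}.
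\end{proof}

\section{The Gaussian Bound by Linear Algebra}
\label{sec:det}

The proofs of the recovery theorems are now complete. A reader who wants only Corollary~\ref{cor:gauss} may replace Lemma~\ref{lem:false} by the following lemma, which does not need Fact~3. It uses the classical observation that incidence conditions on a subspace are linear in its Pl\"ucker coordinates; see \cite{HSS}, and \cite{Tsakiris} for the use of these coordinates in matrix completion.

\begin{lemma}
\label{lem:det}
With probability one, every false subspace fits at most $\binom dk$ samples.
\end{lemma}

\begin{proof}
Discarding measurements preserves fitting, so assume $p=k+1$. For $B\in\R^{d\times k}$ put
\[
f_j(B)=\det\big(\Phi_j[\,y_j,\ B\,]\big).
\]
If $\spn B$ fits sample $j$, then $f_j(B)=0$. For a \emph{fixed} $B$ with false span, Facts~1 and~2 give $f_j(B)\ne0$ almost surely.

Each $f_j$ is an alternating multilinear form in the columns of $B$, and such forms make up a space of dimension $\binom dk$. Suppose that a false subspace fits more than $\binom dk$ samples. Their forms are then linearly dependent. So there are a set $I$ and an index $j\notin I$ such that $f_j$ is a linear combination of the $f_i$, $i\in I$, and these $f_i$ have a common zero with false span.

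Fix one of the finitely many pairs $(I,j)$ and condition on $(y_i,\Phi_i)_{i\in I}$. If such a common zero exists, fix one, say $B_0$, without looking at sample $j$. The linear dependence would force $f_j(B_0)=0$, which has probability zero.
\end{proof}

The proof of Theorem~\ref{thm:main}(b) now applies with $\binom dk$ in place of $\tau$. This gives Corollary~\ref{cor:gauss}, since $\gamma(p)\binom mk>\binom mk\ge\binom dk$.

\section{Conclusion}
\label{sec:conclusion}

The three recovery theorems of \cite{AR} follow from one bound on the number of samples that a false subspace can fit. The fixed block of the hybrid scheme plays no part in uniqueness. It may still be useful for computation, as in \cite[Section V]{AR}, and we make no claim about efficient recovery. Our count also ignores the fact that the subspaces of a competing dictionary share atoms. Exploiting this might reduce the number of samples further.

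\section*{Appendix}

\subsection{Proofs of Facts 1--3}

For Fact~1, the fixed subspace meets $U$ in a proper subspace of $U$, which is a null set in $U$.

For Fact~2, let the columns of $E$ be an orthonormal basis of the subspace. Then $\Phi E$ is a Gaussian matrix with at most $p$ columns. By Fact~1, each column almost surely avoids the span of the earlier ones.

For Fact~3, write the domain as a countable union of compact cubes. The map is Lipschitz on each cube, so the image of the cube is covered by $O(\epsilon^{-a})$ balls of radius $\epsilon$. Their total volume is $O(\epsilon^{b-a})$, which tends to zero with $\epsilon$.

\subsection{Proof of Corollary \ref{cor:extra}}

(a) In the proof of Theorem~\ref{thm:main}(b), every choice of $W_S$ turned out to be true. A subspace of dimension less than $k$ lies in infinitely many $k$-dimensional subspaces, so $\spn A'_S=W_S$. These spans are therefore the $N$ distinct true subspaces. One could now quote \cite[Lemma 1]{HS}, but a direct argument is short.

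No column of $A'$ is zero, since the spans have dimension $k$. No two columns are parallel, since exchanging one for the other would give two supports with the same span. Each column $a'_i$ lies in at least $\binom{m-1}{k-1}$ true subspaces. In particular $a'_i=Ax$ for a vector $x$ with $u$ non-zero entries, where $1\le u\le k$. By the spark condition, $a'_i\in U_S$ exactly when $S$ contains the support of $x$. Hence $\binom{m-u}{k-u}\ge\binom{m-1}{k-1}$, which forces $u=1$ because $m>k$.

The columns of $A'$ are thus non-zero multiples of distinct atoms, that is, $A'=APD$. Finally, $A(PDX')=AX$ and the spark condition give $PDX'=X$.

(b) Write $\tau=\tau(p)$. Each $Z=|J(S)|$ is binomial with parameters $n$ and $1/N$, so
\[
\mathbb P[Z\le\tau]\le2^{\tau}\,\mathbb E\big[2^{-Z}\big]
=2^{\tau}\Big(1-\frac1{2N}\Big)^n\le e^{\tau-n/(2N)}\le\frac{\beta}{N}.
\]
A union bound over $S$ and Theorem~\ref{thm:main}(b) prove the first claim. For the second, put $v=N/\beta\ge1$. By \eqref{eq:compare} and $\tau\ge1$,
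\[
\gamma(p)N^2/\beta\ge2N\tau v\ge2N(\tau+v-1)\ge2N(\tau+\ln v).
\]

\begin{thebibliography}{99}

\bibitem{AR} M. Aghagolzadeh and H. Radha, ``New guarantees for blind compressed sensing,'' arXiv:1508.01842, 2015.

\bibitem{AEB} M. Aharon, M. Elad and A. M. Bruckstein, ``On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them,'' \emph{Linear Algebra Appl.}, vol.~416, 2006.

\bibitem{HS} C. J. Hillar and F. T. Sommer, ``When can dictionary learning uniquely recover sparse data from subsamples?'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015. arXiv:1106.3616.

\bibitem{GE} S. Gleichman and Y. C. Eldar, ``Blind compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~6958--6975, 2011.

\bibitem{Silva} J. Silva, M. Chen, Y. C. Eldar, G. Sapiro and L. Carin, ``Blind compressed sensing over a structured union of subspaces,'' arXiv:1103.2469, 2011.

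\bibitem{TCD} J. Tachella, D. Chen and M. Davies, ``Sensing theorems for unsupervised learning in linear inverse problems,'' arXiv:2203.12513, 2022.

\bibitem{ENP} Y. C. Eldar, D. Needell and Y. Plan, ``Unicity conditions for low-rank matrix recovery,'' arXiv:1103.5479, 2011.

\bibitem{PBN14} D. Pimentel-Alarc\'on, L. Balzano and R. Nowak, ``On the sample complexity of subspace clustering with missing data,'' in \emph{Proc. IEEE Statistical Signal Processing Workshop}, 2014.

\bibitem{PN} D. L. Pimentel-Alarc\'on and R. D. Nowak, ``The information-theoretic requirements of subspace clustering with missing data,'' in \emph{Proc. ICML}, PMLR 48, pp.~802--810, 2016.

\bibitem{PBN} D. L. Pimentel-Alarc\'on, N. Boston and R. D. Nowak, ``A characterization of deterministic sampling patterns for low-rank matrix completion,'' arXiv:1503.02596, 2015.

\bibitem{Sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.

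\bibitem{ASS} G. S. Alberti, S. Sanna and M. Santacesaria, ``Inverse problems with a single random experiment,'' arXiv:2612.13517, 2026.

\bibitem{HSS} B. Huber, F. Sottile and B. Sturmfels, ``Numerical Schubert calculus,'' arXiv:alg-geom/9706004, 1997.

\bibitem{Tsakiris} M. C. Tsakiris, ``Low-rank matrix completion theory via Pl\"ucker coordinates,'' arXiv:2004.12430, 2020.

\end{thebibliography}

\end{document}
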